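\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S_0}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf Horizon-Uniform Differential Stability of\\ Convex Discrete Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear tracking problems with control constraints and convex, possibly nonsmooth, control costs. We ask when the optimal trajectory and the gradient of the optimal value function are Lipschitz in the parameter with a constant independent of the horizon. In $\ell^2$ this is always so. For a single-input system of spectral radius at most one, let $\chi$ be the polynomial formed by the reachable eigenvalues on the unit circle. If $\chi$ divides some $1-z^r$, or is a power of some $1\pm z^r$, then a uniform estimate holds in every $\ell^p$, including $\ell^\infty$. In all other cases it fails for every $p\ne2$, at a polynomial rate, already under the constraint $|u_k|\le1$. For a harmonic oscillator we compute the growth exponent from the irrationality exponent of the rotation angle. In $\ell^\infty$ it equals $1/3$ for almost every angle.
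\end{abstract}

\section{Introduction}

Discrete optimal control problems are often solved over long horizons, with data that are slightly wrong at every stage. One then needs to know whether the optimal trajectory and the marginal costs are also only slightly wrong at every stage, however long the horizon is.

\medskip
For a fixed horizon, differential stability of convex problems is well understood. An and Toan \cite{AT} considered linear state equations, convex control constraints and nondifferentiable convex costs, with inventory control as the model case. They estimated the subdifferential of the optimal value function by an adjoint system and showed that its singular subdifferential is trivial. Later results in this direction can be found in \cite{AHX,DHS}. The formulas of \cite{AT} describe the marginal costs at a given parameter. Here we ask how fast the marginal costs vary with the parameter when the horizon is large.

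\medskip
Horizon-independent estimates have been obtained from exponential decay of sensitivity. This rests on uniform controllability, uniform linear independence of the active constraints, or hyperbolicity along interior controls; see \cite{HS,NA,SAZ,SZ,XA} and the inventory examples in \cite[Appendix~I]{Lin}. If the system has an eigenvalue on the unit circle and the control stays saturated for a long time, these hypotheses fail, and so does exponential decay. Inventories, integrators and undamped oscillators are all of this type.

\medskip
This paper gives a necessary and sufficient condition for single-input systems of spectral radius at most one, with a positive definite quadratic tracking cost. There is no assumption on the active set and no constraint qualification. The condition is arithmetic (Theorems~\ref{stable} and~\ref{unstable}). For instance, if $\chi$ is as in the abstract, then uniform $\ell^\infty$ stability holds for
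\[
\chi=(1-z)^2(1+z)^2,\qquad \chi=1+z+z^2,\qquad \chi=(1+z^2)^2,
\]
while uniform $\ell^p$ stability fails for all $p\ne2$ when
\[
\chi=(1-z)^2(1+z),\qquad \chi=(1+z+z^2)^2 .
\]
We also find the exact growth exponent for an oscillator (Theorem~\ref{osc}), and a criterion for power bounded systems with several inputs (Theorem~\ref{multi}). We do not classify systems that have both several inputs and Jordan blocks on the unit circle.

\medskip
In method, the closest earlier work is Shadrin's proof \cite{Sh} of de Boor's conjecture that orthogonal spline projectors are bounded in $L^\infty$ independently of the knots. See \cite{Go} for a shorter proof and \cite{KP} for Chebyshev splines. Lebair and Shen \cite{LS} used that theorem to obtain Lipschitz estimates for shape constrained splines. We need, and prove, a vector-valued version in which every knot carries a direction. It contains Shadrin's theorem, and its piecewise constant case is a least squares counterpart of Meshulam's theorem \cite{Me} on products of projections. Other borrowed ideas are credited where they are used.

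\medskip
Section~2 states the problem and reduces it to a question on orthogonal projectors. Section~3 treats the spline problem. Section~4 proves the four theorems on the control problem, and Section~5 applies them.

\section{Problem Formulation and Auxiliary Results}

We first introduce the control problem, then linearize it, and finally collect some elementary tools. The constants $C,c>0$ and $\vartheta\in(0,1)$ may change from line to line. They never depend on the horizon, the control costs, the active set or the knots.

\subsection{Control problem}

Let $X$ be a Euclidean space of dimension $n$. Its inner product is arbitrary, so any positive definite weight matrix is allowed. Let $A:X\to X$ be linear \emph{with spectral radius at most one}, and let $b_1,\dots,b_l\in X\setminus\{0\}$. Given $w=(w_0,\dots,w_{N-1})\in X^N$, we minimize
\begin{equation}\label{cost}
\sum_{k=0}^{N-1}\Big(\frac12|x_k-w_k|^2+\sum_{i=1}^l g_{ki}(u_{ki})\Big)
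\end{equation}
subject to
\begin{equation}\label{state}
x_k=Ax_{k-1}+\sum_{i=1}^l u_{ki}b_i\quad(0\le k<N),\qquad x_{-1}\ \text{given}.
\end{equation}
The functions $g_{ki}:\R\to(-\infty,+\infty]$ are proper, convex and lower semicontinuous, so they include control constraints. We consider only families $g$ for which a solution exists for every $w$. This is automatic if the $b_i$ are linearly independent or the domains of the $g_{ki}$ are bounded. Additive disturbances in \eqref{state}, as in \cite{AT}, are removed by subtracting their free response from $x$ and $w$.

The optimal trajectory $x(w)$ is unique. The optimal value function $V$ is convex and satisfies $V(w+f)\le V(w)+\ip{w-x(w)}{f}+\frac12\|f\|_2^2$. Hence
\begin{equation}\label{grad}
\partial V(w)=\{\nabla V(w)\}=\{w-x(w)\}.
\end{equation}
We write $\|\cdot\|_p$ for the $\ell^p$ norm on $X^N$ and for the induced operator norm, and put
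\[
\Lambda_p(N)=\sup_{g,\,x_{-1}}\ \sup_{w\ne w'}\frac{\|x(w')-x(w)\|_p}{\|w'-w\|_p},\qquad 1\le p\le\infty .
\]
By \eqref{grad}, the corresponding Lipschitz constant of $\nabla V$ differs from $\Lambda_p(N)$ by at most one.

\subsection{Reduction to orthogonal projectors}

Let $\Gamma u$ be the solution of \eqref{state} with $x_{-1}=0$. For a set $J$ of indices $(k,i)$, let $E_J=\{\Gamma u\mid \operatorname{supp}u\subset J\}$, and let $P_J$ be the orthogonal projector onto $E_J$. The convexity argument below is known in weighted least squares; cf.\ \cite{BT}.

\begin{proposition}\label{red}
One has $\Lambda_p(N)=\max_J\|P_J\|_p$. If $l=1$, this value is attained when every $g_k$ is the indicator function of $[-1,1]$.
\end{proposition}

\begin{proof}
Let $u,u'$ be optimal for $w,w'$, and put $v=u'-u$ and $f=w'-w$. By Fermat's rule and the monotonicity of the $\partial g_j$, the vector $s=\Gamma^*(f-\Gamma v)$ satisfies $s_jv_j\ge0$ for every index $j$. Put $d_j=s_j/v_j$ if $v_j\neq0$, and $d_j=\infty$ otherwise. Then $v$ minimizes $\|\Gamma v-f\|_2^2+\sum d_jv_j^2$, where $d_j=\infty$ means the constraint $v_j=0$. For fixed $d$, the optimal $\Gamma v$ is a linear function $R_df$ of $f$.

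Suppose $0<d_j<\infty$. Minimization over the other coordinates gives a trajectory that is linear in $(f,v_j)$, and a reduced cost $(\alpha+d_j)v_j^2-2\beta(f)v_j+\text{const}$. Here $\alpha\ge0$ does not depend on $f$, and $\beta=0$ if $\alpha=0$. Therefore
\[
R_d=\frac{\alpha}{\alpha+d_j}R_d\big|_{d_j=0}+\frac{d_j}{\alpha+d_j}R_d\big|_{d_j=\infty}.
\]
Repeating this, we see that $R_d$ is a convex combination of the $P_J$. This proves ``$\le$''.

For ``$\ge$'', take $g_j=0$ on $J$ and the indicator function of $\{0\}$ off $J$. If $l=1$, then $\Gamma$ is injective, and each $E_J$ is parallel to a face of the polytope $\Gamma([-1,1]^N)$. The metric projection onto this polytope is affine with linear part $P_J$ on a nonempty open set.
\end{proof}

In particular $\Lambda_2\le1$, $\Lambda_p(N)\le N^{|1/p-1/2|}$, and $\Lambda_p=\Lambda_{p'}$ for conjugate exponents.

\subsection{Some facts on sequences and matrices}

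The Riesz--Thorin theorem, applied after complexification, gives
\begin{equation}\label{RT}
\|L\|_p\le(2\|L\|_1)^{2/p-1}\|L\|_2^{2-2/p}\qquad(1\le p\le2).
\end{equation}

\begin{lemma}\label{seq}
Let $\alpha_1,\dots,\alpha_K\ge0$ and let $\beta_1,\dots,\beta_K$ be monotone. Suppose that $|\beta_i|\le C_0\alpha_i^2$ for all $i$, and $\alpha_i^2\le C_0|\beta_{i+1}-\beta_{i-1}|$ for $1<i<K$. Then $\sum\alpha_i\le C\max\alpha_i$, where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Split the sequence where $\beta$ changes sign. After reversing the order and the sign if necessary, we may assume $0\le\beta_1\le\dots\le\beta_K$. Then $\beta_{i-1}\le\beta_i\le C_0^2(\beta_{i+1}-\beta_{i-1})$, so $\beta_{i-1}\le C_0^2(1+C_0^2)^{-1}\beta_{i+1}$. Since $\alpha_i^2\le C_0\beta_{i+1}$ for $1<i<K$ and $\beta_K\le C_0\alpha_K^2$, it remains to sum a geometric series.
\end{proof}

For an $N\times N$ matrix put $\|L\|_*=\max_k\sum_j(1+|j-k|)^{1/4}|L_{jk}|$. The next proof uses Brandenburg's squaring argument \cite{Br}.

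\begin{lemma}\label{inv}
If $\|L\|_*\le C_0$ and $\|L^j\|_2\le C_0\vartheta^j$ for all $j\ge 0$, then $\|(I-L)^{-1}\|_1\le C$, where $C$ depends only on $C_0$ and $\vartheta$.
\end{lemma}

\begin{proof}
For any matrix $M$ and $R>0$, splitting each column at distance $R$ from the diagonal gives $\|M\|_1\le(3R)^{1/2}\|M\|_2+R^{-1/4}\|M\|_*$. Thus $\|M\|_1\le C\|M\|_2^{1/3}\|M\|_*^{2/3}$. The weight is subadditive, so $\|M^2\|_*\le2\|M\|_*\|M\|_1$. Hence $a_i=\|L^{2^i}\|_*$ satisfies $a_{i+1}\le Ca_i^{5/3}$, and
\[
\|L^{2^i}\|_1\le C\vartheta^{2^i/3}\exp\big(C(5/3)^i\big).
\]
This is at most $1/2$ for some $i$ depending only on $C_0$ and $\vartheta$. Now sum the Neumann series.
\end{proof}

\section{Stability of a Parametric Least Squares Problem}

The theorem of this section is the tool for all our positive results. Let $H$ be a Euclidean space, $\cV\subset H\setminus\{0\}$ a finite spanning set, and $m\ge1$ an integer. We assume that
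\begin{equation}\label{S}
m=1\quad\text{or}\quad\cV\ \text{is a basis of }H.
\end{equation}
Constants in this section depend only on $(H,\cV,m)$.

A \emph{knot system} is a finitely supported function $\kappa:\R\times\cV\to\{0,\dots,m\}$. If $\kappa(\tau,v)>0$, then $\tau$ is a \emph{knot} with \emph{direction} $v$ and multiplicity $\kappa(\tau,v)$. A \emph{spline} on an open interval $I$ is a function $y:I\to H$ whose distributional derivative $y^{(m)}$ is a linear combination of the distributions
\begin{equation}\label{kd}
\delta_\tau^{(j)}v,\qquad\tau\in I,\quad 0\le j<\kappa(\tau,v).
\end{equation}
It is piecewise polynomial of degree less than $m$. Let $\cS(I)$ be the space of splines with compact support in $I$, extended by zero. A spline is \emph{stationary} on $I$ if it is orthogonal to $\cS(I)$ in $L^2$. It is then stationary on all subintervals. Let $P$ be the orthogonal projector of $L^2(\R;H)$ onto $\cS(\R)$.

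An interval $W$ is \emph{full} if the vectors $v$ with $\sum_{\tau\in W}\kappa(\tau,v)\ge m$ span $H$.

\begin{lemma}\label{pot}
Let $y$ be stationary on $I$. There is $\varphi\in C^{m-1}(I;H)$ with $\varphi^{(m)}=y$ such that
\begin{equation}\label{test}
\int\ip{y}{(\omega\varphi)^{(m)}}\,dt=0\qquad\text{for all }\omega\in C_c^\infty(I),
\end{equation}
and such that, on every full interval $W\subset I$ of finite length $h>0$,
\begin{equation}\label{poinc}
\sup_W|\varphi^{(m-j)}|\le Ch^{j-1}\|y\|_{L^1(W)}\qquad(1\le j\le m).
\end{equation}
\end{lemma}

\begin{proof}
Take any $m$th primitive $\varphi_0$ of $y$. A combination of the distributions \eqref{kd} that annihilates all polynomials of degree less than $m$ equals $z^{(m)}$ for some $z\in\cS(I)$. By stationarity it annihilates $\varphi_0$. So, by linear algebra, the functionals \eqref{kd} take the same values on $\varphi_0$ as on some polynomial of degree less than $m$. Subtract this polynomial to get $\varphi$.

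All functionals \eqref{kd} vanish on $\varphi$, and hence on $\omega\varphi$. This gives \eqref{test}. If $v$ has total multiplicity at least $m$ in $W$, Rolle's theorem shows that each derivative of $\ip{\varphi}{v}$ of order less than $m$ has a zero in $W$. Such vectors $v$ include one of the finitely many bases contained in $\cV$, and \eqref{poinc} follows by integration.
\end{proof}

For a bounded open interval $I$, put
\[
[y]_I^2=\sup_{\rho>0}\ \rho\int_{\{t\in I\,\mid\,\dist(t,\partial I)>\rho\}}|y|^2\,dt .
\]
This quantity increases with $I$ and does not exceed $\int_I\dist(t,\partial I)|y|^2\,dt$. We denote total variation by $\Var$.

\begin{lemma}\label{rh}
If $y$ is stationary on a bounded open interval $I$, then $\|y\|_{L^1(I)}\le C[y]_I$. If, moreover, the knots and the endpoints of $I$ are integers, then $\Var(y;I)\le C\|y\|_{L^2(I)}$.
\end{lemma}

\begin{proof}
We use induction on $\dim H$, the case $H=\{0\}$ being trivial. Suppose first that the directions of the knots in $I$ span a proper subspace $S$. The component of $y$ in $S$ is stationary for $(S,\cV\cap S,m)$, so the induction hypothesis applies to it. The component in $S^\perp$ is a polynomial, for which both estimates follow by scaling.

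In general, let $t_0=\inf I$. As long as possible, let $t_{i+1}$ be the first point of $I$ such that the directions of the knots in $(t_i,t_{i+1}]$ span $H$. These points cut $I$ into open blocks, and both estimates hold on each block. By \eqref{S}, the intervals $W_i=(t_{(i-1)m},t_{im}]$ are full. They cover $I$ except for at most $m$ blocks. Put
\[
\alpha_i=\|y\|_{L^1(W_i)},\qquad e_i=\|y\|_{L^2(W_i)}.
\]
Adding the estimates for $m$ blocks, we get
\begin{equation}\label{alpha}
\alpha_i\le C[y]_I,\qquad \alpha_i^2\le C\int_{W_i}\dist(t,\partial W_i)|y|^2\,dt .
\end{equation}
In the integer case, the jump of $y$ at $t_i$ is at most $C\|y\|_{L^2(t_i-1,t_i+1)}$. So it suffices to prove that
\begin{equation}\label{sums}
\sum\alpha_i\le C\max\alpha_i,\qquad\sum e_i\le C\max e_i .
\end{equation}

Define a distribution $\Phi$ on $I$ by
\[
\Phi(\psi)=\frac m2\int\psi\,|\varphi^{(m-1)}|^2-\sum_{j=2}^m\binom mj\int\psi^{(j-2)}\ip{y}{\varphi^{(m-j)}} .
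\]
Expand \eqref{test} by the Leibniz rule and use $2\ip{y}{\varphi^{(m-1)}}=(|\varphi^{(m-1)}|^2)'$. The result is $\int\omega|y|^2=\Phi(\omega'')$. Thus $\Phi$ is a convex $C^1$ function with $\Phi''=|y|^2$.

Let $\psi_i$ be a probability density supported inside $W_i$, obtained from a fixed smooth one by an affine change of variable. Put $\beta_i=\int\psi_i\Phi$ and $\gamma_i=\int\psi_i\Phi'=-\Phi(\psi_i')$. By \eqref{poinc},
\[
|\beta_i|\le C\alpha_i^2,\qquad|\gamma_i|\le C\alpha_i^2/|W_i|\le Ce_i^2 .
\]
The sequence $\gamma_i$ is nondecreasing. The number $e_i^2$ is the increment of $\Phi'$ over $W_i$, so $e_i^2\le\gamma_{i+1}-\gamma_{i-1}$. Lemma~\ref{seq} gives the second part of \eqref{sums}.

After discarding at most one $W_i$, the remaining ones form at most two runs, on each of which $\Phi$ is monotone. Within a run $\beta_i$ is monotone, and for interior indices
\[
|\beta_{i+1}-\beta_{i-1}|\ge|\Phi(\sup W_i)-\Phi(\inf W_i)|\ge\int_{W_i}\dist(t,\partial W_i)\,\Phi''\,dt\ge c\alpha_i^2
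\]
by \eqref{alpha}. Lemma~\ref{seq} gives the first part of \eqref{sums}.
\end{proof}

The weight $1/|t|$ in the next proof is suggested by the weighted identities for polyharmonic operators in \cite{MM}.

\begin{lemma}\label{mono}
Let $y$ be stationary on $(-R,R)$, and put $E(\rho)=\int_{-\rho}^\rho|y|^2$. If $0<r<R$ and $[-r,r]$ is full, then $E(r)/r\le CE(R)/R$.
\end{lemma}

\begin{proof}
Let $a=Mr$, where the constant $M\ge1$ will be fixed below. If $R\le2a$ there is nothing to prove, so let $R>2a$. Fix a smooth function $s$ with $s(t)=|t|$ for $|t|\ge1$ and $0\le s\le1$ on $[-1,1]$. Fix $\zeta\in C_c^\infty(-1,1)$ equal to one on $[-\frac12,\frac12]$. We apply \eqref{test} with
\[
\omega(t)=\frac{\zeta(t/R)}{a+r\,s(t/r)} .
\]
By \eqref{poinc}, $\int_{-\rho}^\rho|y||\varphi^{(m-j)}|\le C\rho^jE(\rho)$ for $\rho\in\{r,R\}$ and $0\le j\le m$.

On $[-r,r]$ we have $\omega\ge1/(2a)$ and $|\omega^{(j)}|\le Ca^{-2}r^{1-j}$ for $j\ge1$. This interval contributes at least $(1/(2a)-Cr/a^2)E(r)$ to \eqref{test}. For $|t|\ge R/2$ we have $|\omega^{(j)}|\le CR^{-1-j}$, and the contribution is at least $-CE(R)/R$.

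On $[r,R/2]$ put $\psi=\omega\varphi=\varphi/(a+t)$. Then $y=(a+t)\psi^{(m)}+m\psi^{(m-1)}$, and therefore
\[
\int_r^{R/2}\ip{y}{\psi^{(m)}}\,dt\ge-\frac m2|\psi^{(m-1)}(r)|^2\ge-\frac{Cr}{a^2}E(r).
\]
The last step uses \eqref{poinc} on $[-r,r]$. The interval $[-R/2,-r]$ is symmetric. Altogether,
\[
\Big(\frac12-\frac CM\Big)\frac{E(r)}{a}\le C\frac{E(R)}R
\]
with $C$ independent of $M$. Choose $M\ge4C$.
\end{proof}

\begin{theorem}\label{spl}
Assume \eqref{S}. Then the norms of $P$ on $L^1$ and on $L^\infty$ are at most $C$, for every knot system. More precisely, suppose that $t_0$ is not a knot and $|\xi|=1$. Define $y\in\cS(\R)$ by $\int\ip yz=\ip{\xi}{z(t_0)}$ for all $z\in\cS(\R)$. Then
\begin{equation}\label{ker1}
\|y\|_{L^1}\le C,\qquad\int_{|t-t_0|>R}|y|^2\,dt\le C/R\quad(R>0).
\end{equation}
If all knots are integers and $k=\lfloor t_0\rfloor$, then also
\begin{equation}\label{ker2}
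\sup_{(j,j+1)}|y|\le C(1+|j-k|)^{-1/2},\qquad\sum_{j\in\Z}(1+|j-k|)^{1/4}\Var\big(y;(j-1,j+1)\big)\le C.
\end{equation}
\end{theorem}

\begin{proof}
By induction on $\dim H$, we prove the theorem together with the following estimate. If $y$ is stationary on $(t_0-R,t_0+R)$ and $t_0$ is not a knot, then
\begin{equation}\label{mean}
|y(t_0)|^2\le\frac CR\int_{t_0-R}^{t_0+R}|y|^2\,dt .
\end{equation}
The case $H=\{0\}$ is trivial.

\emph{Step 1: proof of \eqref{mean}.} Let $t_0=0$. Let $r>0$ be the least radius below $R$ for which $[-r,r]$ is full, and let $r=R$ if there is none. By Lemma~\ref{mono}, it suffices to show that $|y(0)|^2\le CE(r)/r$. After scaling, $r=1$ and $(-1,1)$ is not full. Put $I'=(-\frac12,\frac12)$.

We claim that $y=y_1+z$ on $I'$, where $\|z\|_{L^\infty(I')}^2\le CE(1)$ and $y_1$ is a spline for $(S,\cV\cap S,m)$, with $S$ a proper subspace spanned by elements of $\cV$. If $m=1$, let $S$ be the span of the directions in $(-1,1)$, and let $z$ be the constant component of $y$ in $S^\perp$.

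If $m\ge2$, some $v\in\cV$ has total multiplicity at most $m-1$ in $(-1,1)$. Let $S=\operatorname{span}(\cV\setminus\{v\})$ and $z=sv$, where $s$ is the $v$-coordinate of $y$ in the basis $\cV$. Take $t_1\in I'$ that is not a knot. Let $\psi$ be $(t-t_1)_+^{m-1}/(m-1)!$ minus its Hermite interpolant at the knots of direction $v$ in $(-1,1)$. The interpolant involves only divided differences of order at most $m-2$, so its coefficients are bounded. Thus $\psi,\dots,\psi^{(m-1)}$ are bounded on $(-1,1)$, and $\psi^{(m)}=\delta_{t_1}$. With the cutoff $\zeta$ of Lemma~\ref{mono}, the distribution $s^{(m)}$ annihilates $\zeta\psi$, and $(\zeta\psi)^{(m)}$ is $\delta_{t_1}$ plus a bounded function. Hence $|s(t_1)|\le C\|s\|_{L^1(-1,1)}$, which proves the claim.

Let $P'$ be the projector for $(S,\cV\cap S,m)$ and the knots in $I'$. Let $z_S$ be the orthogonal component of $1_{I'}z$ in $S$. Then $y_2=y_1+P'z_S$ is stationary on $I'$ for the smaller system. The induction hypothesis gives $\|y-y_2\|^2_{L^\infty(I')}\le CE(1)$, and it also gives \eqref{mean} for $y_2$. So $|y(0)|^2\le CE(1)$.

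\emph{Step 2: the kernel estimates.} Let $y$ be as in the theorem, and let $y_R$ be its orthogonal projection onto $\cS((t_0-R,t_0+R))$. Then $z=y-y_R$ is stationary on this interval and equals $y$ outside it. By \eqref{mean},
\[
\|z\|_{L^2}^2=\int\ip yz=\ip{\xi}{z(t_0)}\le CR^{-1/2}\|z\|_{L^2}.
\]
This gives the second estimate in \eqref{ker1}. On any bounded interval $I$ with endpoint $t_0$, the function $y$ is stationary and $[y]_I\le C$. So Lemma~\ref{rh} gives the first estimate. Since $\ip{\xi}{Pf(t_0)}=\int\ip yf$, the projector $P$ is bounded on $L^\infty$, and by duality on $L^1$.

For integer knots, $y$ is a polynomial on each $(j,j+1)$. Hence $\|y\|_{L^2}^2\le|y(t_0)|\le C\|y\|_{L^2}$, and the first part of \eqref{ker2} follows from \eqref{ker1}. By Lemma~\ref{rh} and \eqref{ker1}, the variation of $y$ on $\{|t-k|>2^i\}$ is at most $C2^{-i/2}$ for $i\ge1$. Summation over $i$ gives the second part.
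\end{proof}

\section{Differential Stability of the Control Problem}

The spaces $E_J$ consist of sequences in the reachable subspace $\operatorname{span}\{A^kb_i\}$. Restricting to this subspace does not change $\|P_J\|_p$. So \emph{we assume from now on that it equals $X$}. Write $X=X_0\oplus X_1$, where $X_0$ and $X_1$ are the spectral subspaces of $A$ for $|\lambda|<1$ and $|\lambda|=1$. Let $\Pi$ be the projector onto $X_1$ along $X_0$.

Until Theorem~\ref{multi} there is a single input vector $b$. Each eigenvalue $\lambda$ then has exactly one Jordan block, whose size we denote by $m_\lambda$. Taking products over the eigenvalues of modulus one, put
\[
\chi(z)=\prod(1-\lambda z)^{m_\lambda},\qquad\chi_0(z)=\prod(1-\lambda z),\qquad m=\max_{|\lambda|=1}m_\lambda .
\]
Both polynomials are real, and their zeros are these same eigenvalues. The decisive condition is
\begin{equation}\label{C}
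\chi\ \text{divides}\ 1-z^r\qquad\text{or}\qquad\chi=(1\pm z^r)^m,\qquad\text{for some }r\ge1.\tag{C}
\end{equation}

\begin{theorem}\label{stable}
If \eqref{C} holds, then $\Lambda_p(N)\le C$ for all $N$ and all $1\le p\le\infty$.
\end{theorem}

\begin{proof}
By Proposition~\ref{red}, duality and \eqref{RT}, it suffices to bound $\|P_J\|_1$.

\emph{Step 1: a scalar form of the problem.} Identify sequences of length $N$ with power series modulo $z^N$. Then $\Gamma u=(I-zA)^{-1}b\,u$. The rational function $F(z)=\chi(z)(I-zA)^{-1}b$ is analytic on the closed unit disc. It has no zero there, because $b$ is cyclic and so the pole of $(I-zA)^{-1}b$ at $\bar\lambda$ has order exactly $m_\lambda$. By B\'ezout's identity, $F$ has a rational left inverse that is analytic on the closed disc.

Let $T:\R^N\to X^N$ be multiplication by $F$, and put $M=T^*T$. Then $T$ and $T^*$ are uniformly bounded on every $\ell^p$, and
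\begin{equation}\label{toep}
cI\le M\le CI,\qquad M_{jk}=q_{j-k}+O(\vartheta^{2N-j-k}).
\end{equation}
Here $q(z)=\sum q_jz^j$ equals $|F(z)|^2>0$ on the unit circle. We have $E_J=TD_J$, where
\[
D_J=\{\eta\in\R^N\mid(\chi\eta)_k=0\ \text{for all }k\notin J,\ 0\le k<N\}.
\]
For $f\in\R^N$, let $Gf$ be the element $\eta\in D_J$ with $M\eta-f\perp D_J$. Then $P_J=TGT^*$, and we must bound $\|G\|_1$.

\emph{Step 2: a spline model.} Suppose $\chi\ne1$. By \eqref{C}, $\chi=\chi_0^m$. Let $U$ be an orthogonal map of $H=\R^{\deg\chi_0}$ whose eigenvalues are the zeros of $\chi_0$. Let $v\in H$ have a nonzero component $v_\lambda$ in each complex eigenspace. The vectors $U^kv$, taken up to sign, form a finite spanning set $\cV$. It is a basis if $\chi_0=1\pm z^r$. Thus \eqref{S} holds.

For a finitely supported sequence $\eta$ on $\Z$, define
\[
\Theta\eta(t)=\sum_k(\chi\eta)_k\,(t-k)_+^{m-1}U^kv .
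\]
A polynomial $\sum_k u_k(t-k)^{m-1}U^kv$ vanishes identically if and only if $\chi$ divides $u$. Put $D=\deg\chi$. It follows that $\Theta\eta(t)=\sum_j\eta_jU^j\beta(t-j)$, with a fixed function $\beta$ supported in $[0,D]$. This formula defines $\Theta$ on all sequences.

The restriction of $\Theta\eta$ to $(k,k+1)$ depends only on $\eta_{k-D+1},\dots,\eta_k$, and it determines them. Indeed, suppose $\eta$ is supported on these indices and the restriction vanishes. Then $\sum_{i\le k}(\chi\eta)_iz^i$ is a multiple of $\chi$ supported on $D$ consecutive indices. So it is zero, and $\eta=0$. Consequently there is a bounded function $f_0$, supported in $[0,1]$, such that
\begin{equation}\label{dual}
\eta_k=\int\ip{f_k}{\Theta\eta}\,dt,\qquad f_k(t)=U^kf_0(t-k).
\end{equation}
Let $M_0$ be the matrix of the form $\int_0^N|\Theta\eta|^2$ on $\R^N$. It satisfies \eqref{toep}, with $q$ replaced by the trigonometric polynomial
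\[
q^0(\zeta)=\int_0^1\big|\Theta\big((\zeta^j)_{j\in\Z}\big)\big|^2dt\qquad(|\zeta|=1).
\]

We now choose $v$. Let $\chi(\zeta)=0$ and $Y=\Theta((\zeta^j)_j)$. Then $Y$ is bounded and $Y^{(m)}=0$, so $Y$ is constant. Also $Y(t+1)=\zeta UY(t)$, so $Y$ lies in the eigenspace of $\bar\zeta$. Hence $Y=c_\zeta v_{\bar\zeta}$, where $c_\zeta$ does not depend on $v$, and $c_\zeta\ne0$ by \eqref{dual}. Thus $q^0(\zeta)=|c_\zeta|^2|v_{\bar\zeta}|^2$. Both $q$ and $q^0$ are invariant under conjugation. So we can rescale the components of $v$, keeping $v$ real, to get $q^0=q$ at every zero of $\chi_0$. Then
\begin{equation}\label{fact}
q-q^0=a\chi_0,
\end{equation}
where the Laurent coefficients of $a$ decay exponentially.

\emph{Step 3: estimates for the model.} Define $G_0$ like $G$, with $M_0$ in place of $M$. We claim that its $k$th column $\eta$, extended by zero to $\Z$, satisfies
\begin{equation}\label{col}
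\|\eta\|_1\le C,\qquad|\eta_j|\le C(1+|j-k|)^{-1/2},\qquad\sum_{j\in\Z}(1+|j-k|)^{1/4}|(\chi_0\eta)_j|\le C .
\end{equation}
Place a simple knot of direction $\pm U^jv$ at each $j\in J$, and knots of multiplicity $m$ in all directions at $N$. Then $1_{(0,N)}\Theta$ maps $D_J$ onto $\cS(\R)$. By \eqref{dual}, the function $Y=1_{(0,N)}\Theta\eta$ equals $Pf_k$. It is an integral, over $t_0\in(k,k+1)$, of bounded multiples of the kernels in Theorem~\ref{spl}. So $\|Y\|_{L^1}\le C$, and $Y$ satisfies \eqref{ker2}.

We have $\eta_j=\int\ip{f_j}{Y}$ for all $j\in\Z$, which gives the first two estimates. The number $(\chi_0\eta)_j$ is the integral of $Y$ against a bounded function supported in $[j-D,j+1]$. That function has integral $U^j\chi_0(U^{-1})\int f_0=0$. Hence $|(\chi_0\eta)_j|\le C\Var(Y;(j-D,j+1))$, which gives the third estimate.

If $\chi=1$, take $M_0=I$ and $q^0=1$. Then $G_0$ is a coordinate projector, and \eqref{fact} and \eqref{col} are obvious.

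\emph{Step 4: return to the control problem.} Put $K=(M-M_0)G_0$. By \eqref{toep} and \eqref{fact}, the $k$th column of $K$ has entries
\[
K_{jk}=(a\chi_0\eta)_j+O\Big(\vartheta^{N-j}\sum_{i<N}\vartheta^{N-i}|\eta_i|\Big).
\]
The weight $(1+|j|)^{1/4}$ is submultiplicative, so \eqref{col} gives $\|K\|_*\le C$.

On $D_J$, the operator $G_0M$ is self-adjoint for the inner product defined by $M_0$, and its spectrum lies in $[c,C]$. Fix a small $t\in(0,1)$ and put $L=I-t(I+K)$. Since $G_0M_0G_0=G_0$, we have $G_0L=(I-tG_0M)G_0$. Hence $\|G_0L^j\|_2\le C\vartheta^j$. The recursion
\[
L^{j+1}=(1-t)L^j-t(M-M_0)G_0L^j
\]
then gives $\|L^j\|_2\le C\vartheta^j$, with a larger $\vartheta<1$. By Lemma~\ref{inv}, $(I+K)^{-1}=t(I-L)^{-1}$ is uniformly bounded on $\ell^1$.

Finally, $MG_0f-(I+K)f=M_0G_0f-f$ is orthogonal to $D_J$. Therefore $G=G_0(I+K)^{-1}$, and $\|G\|_1\le C$ by \eqref{col}.
\end{proof}

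For the converse, we use controls that produce a large transient and leave a small undamped motion which cannot be cancelled.

\begin{lemma}\label{low}
Let $\chi\ne1$ and $\delta>0$. Suppose that, for infinitely many $d$, there are a set $J\subset\{0,\dots,md\}$ and a real polynomial $u$ supported on $J$ such that
\begin{enumerate}
\item[\rm(a)] no nonzero multiple of $\chi$ is supported on $J$;
\item[\rm(b)] $|u^{(i)}(\lambda)|\le Cd^{\,i+m-m_\lambda-\delta}$ whenever $\chi(\lambda)=0$ and $0\le i<m_\lambda$;
\item[\rm(c)] $\sum_{k<d}|(\Gamma u)_k|^2\ge cd^{2m-1}$.
\end{enumerate}
Put $\gamma=2\delta/(2m-1+2\delta)$. Then $\Lambda_p(N)\ge cN^{\gamma|1/p-1/2|}$ for infinitely many $N$ and all $p$.
\end{lemma}

\begin{proof}
For $\xi\in X_1$ with spectral components $\xi_\lambda$, put $|\xi|_L=\max_{\lambda,j}L^j|(A-\lambda)^j\xi_\lambda|$. We have $A^k\xi=\sum_{\lambda,j}\binom kj\lambda^{k-j}(A-\lambda)^j\xi_\lambda$. Consider the Gram matrix of the sequences $L^{-j}\binom kj\lambda^k$ on $L/2\le k<L$, divided by $L$. As $L\to\infty$, it tends to a positive definite matrix with one diagonal block for each $\lambda$. So, for large $L$,
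\begin{equation}\label{flat}
\max_{0\le k\le L}|A^k\xi|\le C|\xi|_L,\qquad\sum_{L/2\le k<L}|A^k\xi|^2\ge cL|\xi|_L^2 .
\end{equation}

For a polynomial $v$, put $\xi(v)=v\big((A|_{X_1})^{-1}\big)\Pi b$. Then $\Pi(\Gamma v)_k=A^k\xi(v)$ for $k\ge\deg v$, and $\xi(v)=0$ exactly when $\chi$ divides $v$. The vector $(A-\lambda)^j\xi(u)_\lambda$ depends linearly on the numbers $u^{(i)}(\bar\lambda)$ with $i<m_\lambda-j$. So (b) gives $|\xi(u)|_L\le Cd^{-\delta}L^{m-1}$ for $L\ge d$.

Let $d_1=(m+1)d$ and $N\ge2d_1$. Write $x\in E_J$ as $x'+x''$, where $x'$ is supported on $k<d_1$ and $x''$ on $k\ge d_1$. The $X_0$-component of $x''$ has $\ell^1$ norm at most $C\vartheta^d\|x'\|_2$. Put
\[
\sigma(N)=\min\big\{\sqrt N\,|\xi(v)|_N\ \big|\ \operatorname{supp}v\subset J,\ \|(\Gamma v)'\|_2=1\big\}.
\]
Then $\sigma(2N)\le2^m\sigma(N)$, and $\sigma(N)\to\infty$ by (a). Testing with $u$ and using (c), we get $\sigma(N)\le Cd^{-\delta}(N/d)^{m-1/2}$. In particular $\sigma(2d_1)<1$ for large $d$. So there is $N\ge2d_1$ with $1\le\sigma(N)\le2^m$. For this $N$ we have $N/d\ge cd^{2\delta/(2m-1)}$, and thus $N/d\ge cN^\gamma$.

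Let $x\in E_J$ minimize $\|x''\|_2$ subject to $\|x'\|_2=1$, and let $s$ be the minimum. By \eqref{flat}, $c\le s\le C$ when $d$ is large. Lagrange's condition says that $\ip{x''}{y''}=s^2\ip{x'}{y'}$ for all $y\in E_J$. Hence
\[
P_Jx'=x/(1+s^2).
\]
Let $p\le2$. Then $\|x'\|_p\le d_1^{1/p-1/2}$. On the other hand, $\|\Pi x''\|_2\ge c$, and $\|\Pi x''\|_\infty\le CN^{-1/2}$ by \eqref{flat}. So $\|x\|_p\ge cN^{1/p-1/2}$, and $\|P_J\|_p\ge c(N/d)^{1/p-1/2}$. The case $p>2$ follows by duality.
\end{proof}

\begin{theorem}\label{unstable}
If \eqref{C} fails, there are $c,\gamma>0$ such that $\Lambda_p(N)\ge cN^{\gamma|1/p-1/2|}$ for infinitely many $N$ and all $p$. This occurs for the problem with the constraint $|u_k|\le1$ and no other control cost.
\end{theorem}

\begin{proof}
The last assertion follows from Proposition~\ref{red}. We verify the hypotheses of Lemma~\ref{low}.

\emph{Case 1: some zero $\lambda_0$ of $\chi$ is not a root of unity.} Put $\delta=1/n$. By Dirichlet's theorem on simultaneous approximation, there are infinitely many $d$ with $|\lambda^d-1|\le Cd^{-\delta}$ for all zeros $\lambda$ of $\chi$. Take
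\[
u=(1-z^d)^m,\qquad J=\{0,d,\dots,md\}.
\]
Condition (b) holds because $u^{(i)}(\lambda)=O(d^i|1-\lambda^d|)$ for $i<m$. For $k<d$ we have $(\Gamma u)_k=A^kb$, and $|\Pi b|_d\ge cd^{m-1}$. So \eqref{flat} gives (c).

Suppose that $\chi$ divides $h(z^d)$, where $\deg h\le m$. Then $h$ has a zero of order at least $m_\lambda$ at each $\lambda^d$. There are at least two such points, because $\lambda_0^d\ne\bar\lambda_0^d$. So $h$ has more than $m$ zeros, and (a) holds.

\emph{Case 2: all zeros of $\chi$ are roots of unity.} Since \eqref{C} fails, $m\ge2$. Let $d$ be a large common multiple of the orders of the zeros. Put $\nu(z)=\prod(1-\lambda z)$, the product being over the zeros with $m_\lambda=m$. Take
\[
u=(1-z^d)^m-\nu(z),\qquad J=\{1,\dots,\deg\nu\}\cup\{d,2d,\dots,md\},\qquad\delta=1.
\]
The constant terms cancel, so $u$ is supported on $J$. For $i<m$, the number $u^{(i)}(\lambda)=-\nu^{(i)}(\lambda)$ is bounded, and it vanishes if $i=0$ and $m_\lambda=m$. This is (b). For $\deg\nu\le k<d$ we have $\Pi(\Gamma u)_k=A^k(\Pi b-\xi(\nu))$, and $|\xi(\nu)|_d\le Cd^{m-2}$. So \eqref{flat} gives (c).

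To prove (a), suppose that $\chi$ divides $f(z)+h(z^d)$, where $f(0)=h(0)=0$, $\deg f\le\deg\nu$ and $\deg h\le m$. The polynomial $f+h(1)$ vanishes at all zeros of $\chi_0$. So it equals $t\chi_0$ for some real $t$.

Suppose $t\ne0$. Comparing degrees gives $\nu=\chi_0$, that is, $\chi=\chi_0^m$. Every zero $\lambda$ is then multiple, so $t\lambda\chi_0'(\lambda)+dh'(1)=0$. Thus $z\chi_0'(z)$ takes the same value at all zeros of $\chi_0$. It follows that $z\chi_0'-r\chi_0$ is constant, where $r=\deg\chi_0$. This forces $\chi_0=1\pm z^r$, which contradicts the failure of \eqref{C}.

So $t=0$, and hence $f=0$. Then $h$ has a zero of order $m$ at $1$ and a further zero at $0$. Therefore $h=0$.
\end{proof}

Together, the last two theorems show that \eqref{C} is equivalent to uniform stability in one $\ell^p$ with $p\neq 2$, and also to uniform stability in all of them. In the simplest unstable case the exponent can be computed. Recall that the irrationality exponent $\mu\in[2,\infty]$ of an irrational number $\theta/\pi$ is given by
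\[
\mu-1=\sup\{\delta\mid|\sin d\theta|\le d^{-\delta}\ \text{for infinitely many integers }d\ge1\},
\]
and that $\mu=2$ for almost every $\theta$.

\begin{theorem}\label{osc}
Let $A$ be the rotation of the Euclidean plane through an angle $\theta$. If $\theta/\pi$ is irrational, with irrationality exponent $\mu$, then
\[
\limsup_{N\to\infty}\frac{\log\Lambda_p(N)}{\log N}=\frac{2\mu-2}{2\mu-1}\,\Big|\frac1p-\frac12\Big|\qquad(1\le p\le\infty).
\]
For $\mu=\infty$ the first factor is read as $1$. In particular, the exponent of $\Lambda_\infty$ is $1/3$ for almost every $\theta$.
\end{theorem}

\begin{proof}
Let $0<\delta<\mu-1$. Since $|e^{2id\theta}-1|=2|\sin d\theta|$, Case~1 above applies with this $\delta$ and $m=1$. Lemma~\ref{low} gives the lower bound. For the upper bound we may assume $\mu<\infty$. By \eqref{RT} and duality, it suffices to show that, for every $\delta>\mu-1$ and $N\ge2$,
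\begin{equation}\label{up}
\|P_J\|_1\le CN^{\delta/(1+2\delta)}\sqrt{\log N}.
\end{equation}

Let $|b|=1$ and pass to the isometric coordinates $y_j=A^{-j}x_j$. With $v_j=A^{-j}b$ and $y_{-1}=0$, the space $E_J$ is given by $y_j-y_{j-1}\in\R v_j$ for $j\in J$ and $y_j=y_{j-1}$ otherwise. Let $f$ be a sequence whose only nonzero term is a unit vector at time $k$, and let $y=P_Jf$. If $J\cap[0,k]=\emptyset$, then $y=0$. Otherwise let $s\le k<t$ be consecutive elements of $J\cup\{N\}$, and put $L=t-s$. From $L|y_k|^2\le\|y\|_2^2=\ip{y_k}{f_k}$ we get
\begin{equation}\label{gap}
|y_k|\le1/L,\qquad\|y\|_1\le\sqrt N\,\|y\|_2\le(N/L)^{1/2}.
\end{equation}

Define the adjoint variables $\pi_j=\sum_{j\le i<N}(y_i-f_i)$. Then $\pi_N=0$ and $\pi_j\perp v_j$ for $j\in J$. By \eqref{gap}, any two of $\pi_s,\dots,\pi_t$ differ by at most $2$. The angle between $v_s$ and $v_t$ is $L\theta$. Whether or not $t=N$, it follows that
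\[
|\pi_k|+|\pi_{k+1}|\le C/|\sin L\theta|\le CL^\delta .
\]
Put $e_j=\ip{\pi_j}{y_{j-1}}$. Then $e_0=e_N=0$, and $e_j=\ip{\pi_j}{y_j}$ for $j<N$. For $j\ne k$,
\[
e_j-e_{j+1}=|y_j|^2,\qquad e_j+e_{j+1}=|\pi_j|^2-|\pi_{j+1}|^2 .
\]
Thus $e_j=\sum_{i\ge j}|y_i|^2$ for $j>k$, and $e_j=-\sum_{i<j}|y_i|^2$ for $j\le k$. Summing the second identity on each side of $k$ gives $\sum_j|j-k||y_j|^2\le|\pi_k|^2+|\pi_{k+1}|^2$. By the Cauchy--Schwarz inequality, $\|y\|_1\le CL^\delta\sqrt{\log N}$. Use this bound if $L\le N^{1/(1+2\delta)}$, and \eqref{gap} otherwise. This proves \eqref{up}.
\end{proof}

We now allow any number of inputs.

\begin{theorem}\label{multi}
Suppose that $\sup_k\|A^k\|<\infty$. Then $\sup_N\Lambda_p(N)<\infty$ for some $p\ne2$ if and only if all eigenvalues of $A$ of modulus one are roots of unity. If this holds and $A$ is an isometry, then $\Lambda_p(N)\le C$ for all $N$ and $p$.
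\end{theorem}

\begin{proof}
Every eigenvalue of $A$ occurs in the cyclic subspace of some $b_i$. Necessity follows from Theorem~\ref{unstable}, applied to sets $J$ that use only this input.

Conversely, $A|_{X_1}$ has finite order, so it is an isometry for some inner product on $X_1$. For $x\in E_J$, form the step function equal to $A^{-k}\Pi x_k$ on $(k,k+1)$. These functions make up a space $\cS(\R)$ with $m=1$. Its directions are the finitely many nonzero vectors $A^{-k}\Pi b_i$, and all of them are present at the knot $N$. Theorem~\ref{spl} gives a projector $P^1$ of $X_1^N$ onto $\Pi E_J$ that is uniformly bounded on $\ell^1$ and $\ell^\infty$. If $A$ is an isometry, then $X=X_1$ and we can take $P^1=P_J$.

In general, put $Z_k=\operatorname{span}\{b_i\mid(k,i)\in J\}$, and let $O_k$ be the orthogonal projector onto $Z_k\cap X_0$. Let $L_k:\Pi Z_k\to Z_k\cap\ker O_k$ be the inverse of $\Pi$. Only finitely many such maps occur. For $x\in X^N$, put $y=P^1\Pi x$ and $x_{-1}=y_{-1}=0$. Let $Rx$ be the trajectory with zero initial state driven by
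\[
L_k(y_k-Ay_{k-1})+O_k(x_k-Ax_{k-1})\in Z_k .
\]
Its $X_1$-component is $y$, and its $X_0$-component is the output of an exponentially stable system. So $R$ is uniformly bounded on $\ell^1$ and $\ell^\infty$. Moreover, $R$ is a projector onto $E_J$.

Put $S=R-R^*$. The Kerzman--Stein identity \cite{KS} $P_J(I+S)=R$ follows from $P_JR=R$ and $RP_J=P_J$. It gives $P_J=R(I-S)(I-S^2)^{-1}$. Since $I\le I-S^2\le CI$, the operator $I-(I-S^2)/C$ has $\ell^2$ norm at most $1-1/C$. By \eqref{RT}, its $\ell^p$ norm is at most $1-1/(2C)$ for some $p<2$ independent of $N$ and $J$. The Neumann series completes the proof.
\end{proof}

\section{Applications}

We first show that \eqref{C} also gives stability for nonquadratic, time-dependent state costs, for $p$ near $2$. The argument is of Meyers' type \cite{Mey}.

\begin{proposition}
Let $l=1$, assume \eqref{C}, and let $0<\alpha\le\beta$. Replace $\frac12|x_k-w_k|^2$ in \eqref{cost} by $h_k(x_k-w_k)$, where $h_k$ is $\alpha$-strongly convex and $\nabla h_k$ is $\beta$-Lipschitz. There are $\varepsilon,C>0$, independent of $N$, $g$ and $h$, such that the optimal trajectory is $C$-Lipschitz in $w$ for the $\ell^p$ norm whenever $|p-2|\le\varepsilon$.
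\end{proposition}

\begin{proof}
The maps $\phi_k(e)=e-\nabla h_k(e)/\beta$ are Lipschitz with constant $\rho=1-\alpha/\beta<1$. By Fermat's rule, the optimal trajectory $x$ also solves \eqref{cost}--\eqref{state} with control cost $g/\beta$ and parameter $w+\phi(x-w)$. For two parameters we get
\[
\|x'-x\|_p\le\Lambda_p(N)\big(2\|w'-w\|_p+\rho\|x'-x\|_p\big).
\]
By Theorem~\ref{stable} and \eqref{RT}, $\rho\sup_N\Lambda_p(N)\le(1+\rho)/2$ when $p$ is close to $2$.
\end{proof}

\begin{example}
Consider the inventory model $x_k=x_{k-1}+\sum_iu_{ki}b_i-d_k$, with several products, finitely many activities $b_i$, a positive definite quadratic holding cost, and convex costs and capacities for the activities. Theorem~\ref{multi} applies with $A=I$. If the cumulative demand changes by at most $\varepsilon$ at every time, then every optimal stock changes by at most $C\varepsilon$. The constant depends only on the holding cost and the $b_i$. Sensitivity need not decay exponentially here. For one product and $J=\{0\}$, all entries of $P_J$ equal $1/N$.
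\end{example}

\begin{example}
A controllable chain of $m$ integrators, combined with any exponentially stable dynamics, has $\chi=(1-z)^m$. It is uniformly stable in $\ell^\infty$. A controllable rigid body with one undamped flexible mode has
\[
\chi=(1-z)^2(1-2z\cos\theta+z^2),\qquad0<\theta<\pi .
\]
Here \eqref{C} fails for every $\theta$, so no such sampling period gives uniform stability in any $\ell^p$ with $p\ne2$. These conclusions persist if a reference for the control is also tracked. Indeed, appending $u_k$ to the state adds the eigenvalue $0$ and leaves $\chi$ unchanged.
\end{example}

The last example shows that, with several inputs, stability for one $p\ne2$ no longer implies stability in $\ell^\infty$. So the isometry assumption in Theorem~\ref{multi} cannot simply be dropped.

\begin{example}
Let $X=\R^2\times\R$, with squared norm $|y|^2+2s\ip ay+s^2$ at the point $(y,s)$. Here $a=\tau(\frac35,\frac45)$ and $0<\tau<1$. Let $A(y,s)=(y,0)$, $b_1=(1,0,0)$, $b_2=(1,1,0)$ and $b_3=(0,0,1)$. By Theorem~\ref{multi}, $\Lambda_p$ is bounded for some $p\ne2$.

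Split the horizon into consecutive intervals $I_0,\dots,I_{2K}$ of lengths $L_i=M^{2K-i}$. Let $J$ contain inputs $1$ and $2$ at the start of $I_0$, input $1$ at the start of each later even interval, input $2$ at the start of each odd interval, and input $3$ throughout the odd intervals. Let $f=(0,1,0)$ on $I_0$ and $f=0$ afterwards. After $s$ is eliminated, the values $y_i$ of $P_Jf$ on the intervals $I_i$ minimize
\[
L_0|y_0-(0,1)|^2+\sum_{i\ \rm odd}L_i\big(|y_i|^2-\ip{a}{y_i}^2\big)+\sum_{i>0\ \rm even}L_i|y_i|^2 .
\]
Divide the normal equations for the controls at the start of $I_i$ by $L_i$, and let $M\to\infty$. The limit is a nonsingular block triangular system, which says that the terms are minimized one after another. Two successive steps send $(0,1)$ to $(0,\rho)$. As $\tau\to1$, the intermediate point tends to $(3,4)$, so $\rho\to4$. Fix $\tau$ with $\rho>1$. Then $\sup_N\Lambda_\infty(N)\ge\rho^K$ for every $K$, and $\Lambda_\infty$ is unbounded.
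\end{example}

\end{document}
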